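# APPROXIMATION BY TRANSFORMER NETWORKS UNDER INPUT-DEPENDENT TOKEN IMPORTANCE: THE OPTIMAL RATE IN THE NUMBER OF ATTENTION LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention is believed to help because it can find the few tokens that matter for a given input. Existing approximation theorems supply these tokens through a known partition or a smooth, well-separated score. We remove such assumptions and determine how many attention layers the search takes. We assume only that, at every input, replacing the $j$-th most important token changes the target by at most $w_j$. The ranking may depend arbitrarily on the input. For $w_j=j^{-a}$ with $a>1$, the optimal uniform error of $T$ attention layers has the exact order
$$(T\log\log T)^{1-a}.$$
The upper bound uses a number of heads independent of the input length and of the vocabulary. The lower bound holds for causal softmax Transformers with arbitrary feed-forward maps, even when heads times precision grows as a small power of the length. We also show that a classifier with at most $s$ important tokens per input needs exactly $s$ layers in the worst case, and that length-independent token extraction is possible if and only if $\sum_j w_j<\infty$.

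## 1 INTRODUCTION

A Transformer (Vaswani et al., 2017) moves information between tokens only in its attention layers, and each layer can use the results of earlier layers to decide where to look. Universal approximation (Yun et al., 2020) does not measure the value of this adaptivity. Neither do rates for Hölder classes at a fixed length (Lai & Sun, 2026; He et al., 2026), or for a prescribed set of active tokens (*Approximation theory for Transformers*, 2026).

Anonymous (n.d.), our starting point, proposed a model in which it can be measured. The importance of the tokens decays after a permutation, and the permutation changes with the input. Their Theorem 5 says that accuracy about $2^{-K}$ requires only $O(\log K)$ tokens to be kept exactly. However, those tokens are chosen by a mask built from a given partition of the domain. The network does not compute the mask, and its depth and width grow with the input length. Takakura & Suzuki (2023) let the network make the choice, assuming that the ranking comes from an importance function that is smooth and has well-separated values. Two questions remain. Does the decay of importance alone allow a network to find the important tokens? If so, how many attention layers does it need?

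Boolean function theory gives partial answers. Over a fixed alphabet, a function with at most $s$ sensitive positions per input depends on boundedly many positions (Simon, 1983; Krotov, 2024). This fails for large vocabularies, where one token can point to any other. The sensitivity theorem (Huang, 2019; Asensio et al., 2025) gives Boolean-valued functions decision trees of depth polynomial in $s$. It does not determine the number of rounds, and its natural real-valued extension is false (Ivanisvili et al., 2024). For Transformers, Chen et al. (2024) and Yu et al. (2026) prove depth separations for particular composition and retrieval tasks. We know of no earlier matching upper and lower rates in attention depth for a class defined by input-dependent importance.

Our proofs proceed as follows. In each round, the network masks the tokens it has read in every way that leaves only a few, and reads the positions that control each resulting input. Any remaining error is witnessed by a small set of tokens, which the rounds divide into levels. Emptying one level destroys the witness, so the error is at most the cost of emptying a level. The factor $\log\log T$ comes from the cheapest way to do this. The matching example is a chain of pointers, each stored in about $\log\log T$ copies.

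The contributions are these.

1. For polynomially decaying importance, we determine the optimal error of $T$ attention layers up to constants (Theorem 1).
2. For general decay, we show that summability is necessary and sufficient (Theorem 2). We also show that $s$ important tokens cost exactly $s$ layers (Corollary 3).
3. We prove a token extraction theorem that needs no partition, score function or regularity of the ranking (Theorem 4). The unread tokens are discarded completely.

## 2 NOTATIONS AND PROBLEM SETTINGS

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\Lambda_T=\log\log(T+2)$. The vocabulary is a set $V$, and inputs are sequences $x\in V^l$. Let $x^{i\to v}$ be $x$ with its $i$-th token replaced by $v$.

We fix an arbitrary token of $V$, denoted by $0$, as the mask. For $B\subseteq[l]$, the sequence $x_B$ equals $x$ on $B$ and $0$ elsewhere. The positive constants $c_a,C_a$ depend only on $a$ and may change between occurrences.

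### 2.1 FUNCTIONS WITH INPUT-DEPENDENT IMPORTANCE

A *profile* is a sequence $w_1\ge w_2\ge\dots\ge0$. Its tails are $\tau_k=\sum_{j>k}w_j$.

**Definition 1.** The *importance* of position $i$ for $f:V^l\to\mathbb R$ at $x$ is
$$I_i(x)=\sup_{v\in V}|f(x^{i\to v})-f(x)|.$$
The class $\mathcal W_w$ consists of all $f$ such that every $x$ has a permutation $\sigma_x$ of $[l]$ with $I_{\sigma_x(j)}(x)\le w_j$ for all $j\in[l]$.

Nothing is assumed about $x\mapsto\sigma_x$. Equivalently,
$$\text{at every input and for every } j,\text{ at most } j-1 \text{ positions have importance greater than } w_j. \tag{1}$$
The importance is a pointwise first-order modulus of smoothness in one token. The class keeps the input-dependent decay of the variable Besov spaces of Anonymous (n.d.), but replaces their norm and partition by this pointwise condition.

### 2.2 TRANSFORMER NETWORKS

**Definition 2.** Append a blank token at position $l+1$, and give position $i$ the initial state $s_i^0=(i,x_i)$. In layer $t\in[T]$, head $h\in[H]$ computes
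$$o_i^{t,h}=q_{t,h}\!\left(\frac{\sum_{j\le i}\exp\big(\psi_{t,h}(s_i^{t-1},s_j^{t-1})\big)\,v_{t,h}(s_j^{t-1})}{\sum_{j\le i}\exp\big(\psi_{t,h}(s_i^{t-1},s_j^{t-1})\big)}\right).$$
Here $\psi_{t,h}$ and $v_{t,h}$ are arbitrary real functions, and $q_{t,h}$ is nondecreasing with at most $2^p$ values. The new state is $s_i^t=(s_i^{t-1},o_i^{t,1},\dots,o_i^{t,H})$. The output is an arbitrary function of $s_{l+1}^T$. We denote this class by $\mathbf{TN}(T,H,p)$, where $T,H,p\ge1$.

The class contains every causal softmax Transformer whose attention outputs are rounded coordinatewise to $p$ bits, with $H$ equal to the number of heads times the value dimension. Positional encodings, normalization and feed-forward layers are unrestricted.

This generality serves the lower bounds. Our upper bounds use ordinary dot-product attention and ReLU feed-forward layers, with residual width $O(TH)$. They hold with or without causal masking and rounding (Lemma 6).

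## 3 APPROXIMATION ERROR ANALYSIS

In this section $V$ is finite.

**Definition 3.** The worst case approximation error is
$$R(T,H,p)=\sup_{f\in\mathcal W_w}\ \inf_{F\in\mathbf{TN}(T,H,p)}\|f-F\|_\infty .$$

The upper bounds below hold for every $l$ and $V$, provided $p\ge\log_2|V|$. The lower bounds hold when
$$l\ge l_0(w,T),\qquad |V|\ge l,\qquad Hp\le l^{1/(T+1)^2}, \tag{2}$$
for a suitable $l_0(w,T)$. Both apply, for example, when $|V|=l$, $p=\lceil\log_2l\rceil$, $H$ is a large constant and $l\to\infty$.

**Theorem 1 (Optimal rate for polynomial decay).** *Let $w_j=j^{-a}$ with $a>1$.*

*(i) If $H\ge\exp\big(C_aT^2\log^2(T+1)\big)$, then $R(T,H,p)\le C_a(T\Lambda_T)^{1-a}$.*

*(ii) Under (2), $R(T,H,p)\ge c_a(T\Lambda_T)^{1-a}$.*

**Theorem 2 (General decay).** *Let $w$ be any profile.*

*(i) If $\tau_0<\infty$ and $\varepsilon>0$, there is $H_0(w,\varepsilon)$ such that, for all $T$ and all $H\ge H_0$,*
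$$R(T,H,p)\le(2T+4)\,w_{T+1}+4\tau_{T+1}+\varepsilon .$$

*(ii) Under (2), $R(T,H,p)\ge w_{T+1}/2$.*

*(iii) If $\tau_0=\infty$, then under (2) some $f\in\mathcal W_w$ with $\|f\|_\infty\le1$ is at distance at least $1$ from every network in $\mathbf{TN}(T,H,p)$.*

For a summable profile, $Tw_{T+1}\to0$, so every accuracy is reached with $T$ and $H$ independent of $l$ and $V$. For a non-summable profile, no fixed depth improves on the zero function under (2).

**Corollary 3 (One layer per important token).** *Suppose that $f:V^l\to\{0,1\}$ has at most $s$ positions of nonzero importance at every input, where $s\ge2$. Then $f$ is computed exactly with $s$ layers and $\exp(O(s^2\log s))$ heads. Under (2) with $T=s-1$, some such $f$ is at distance at least $1/2$ from every network with $s-1$ layers.*

The proofs are in Appendix C.

**Remark 1.** In Theorem 5 of Anonymous (n.d.), the token of rank $j$ has smoothness at least $\lambda^{j-1}$ for some $\lambda>1$. The analogous profile is $w_j=2^{-\lambda^{j-1}}$. By Theorem 2, the least number of layers that gives accuracy $2^{-K}$, with a head count independent of $l$ and $V$, is
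$$\frac{\log K}{\log\lambda}+O(1).$$
Up to the $O(1)$ term, this is the number of tokens kept by their mask. Once the network has to find the tokens itself, that number becomes the necessary and sufficient attention depth.

## 4 TOKEN EXTRACTION

The upper bounds come from a structure theorem for $\mathcal W_w$. Here $V$ may be any set, including $[0,1]^d$.

**Definition 4.** A *$(T,H)$-selector* reads an input in $T$ rounds. In each round it reads at most $H$ positions, chosen as a function of the tokens read in earlier rounds. We write $Q(x)$ for the set of all positions read on input $x$.

**Theorem 4 (Token extraction).** *Let $w$ be summable, $f\in\mathcal W_w$ and $T\ge1$.*

*(i) For every $\varepsilon>0$, there is a $(T,H_0(w,\varepsilon))$-selector with*
$$\sup_x|f(x)-f(x_{Q(x)})|\le(2T+4)\,w_{T+1}+4\tau_{T+1}+\varepsilon .$$

*(ii) If $w_j=j^{-a}$, there is a $(T,H)$-selector with $\log H\le C_aT^2\log^2(T+1)$ and*
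$$\sup_x|f(x)-f(x_{Q(x)})|\le C_a(T\Lambda_T)^{1-a}.$$

The proof is in Appendix D. The selector depends on $f$, but it is not given $\sigma_x$ or any other information about the unread tokens.

**Remark 2.** Transformers simulate selectors, so the lower bounds of Section 3 apply to selectors too. In particular, a fixed set of positions is a one-round selector. For $|V|=l$ large, every fixed set of at most $l^{1/4}/\lceil\log_2l\rceil$ positions leaves error at least $w_2/2$ on some target. Selection therefore has to depend on the input.

## 5 CONCLUSION

Summable decay of importance is enough for attention to find the relevant tokens, however their ranking varies. For polynomial decay we found the exact order of the error in the number of layers. For classifiers with boundedly many important tokens we found the exact number of layers.

Several questions remain. Our head counts are independent of length and vocabulary, but exponential in a polynomial of $T$, and we do not know whether polynomially many suffice. The size of the feed-forward layers depends on the target, and we do not study training. The lower bounds use causal masking and finite precision, and we leave bidirectional attention open. Finally, importance is measured over all substitutions, which excludes targets such as a keyword search over the whole input.

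## REFERENCES

Anonymous. Approximation ability of Transformer networks for functions with various smoothness of Besov spaces: error analysis and token extraction. Manuscript, n.d.

*Approximation theory for Transformers.* arXiv:2612.28866, 2026.

S. Asensio, Y. Filmus, I. García-Marco, and K. Knauer. Sensitivity and Hamming graphs. arXiv:2505.08951, 2025.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

V. Chvátal and P. Erdős. Biased positional games. *Annals of Discrete Mathematics*, 2, 1978.

P. Gopalan, N. Nisan, R. Servedio, K. Talwar, and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. *ITCS*, 2016.

X. He, Y. Jiao, X. Lu, and J. Z. Yang. Approximation error upper and lower bounds for Hölder class with Transformers. arXiv:2605.07463, 2026.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190, 2019.

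P. Ivanisvili, R. Vershynin, and X. Xie. Jackson's inequality on the hypercube. arXiv:2410.19949, 2024.

C. Kenyon and S. Kutin. Sensitivity, block sensitivity, and ℓ-block sensitivity of Boolean functions. *Information and Computation*, 189, 2004.

D. S. Krotov. Low-degree colorings without non-essential arguments. arXiv:2412.04461, 2024.

Y. Lai and D. Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20, 1991.

H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *FCT*, 1983.

S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.

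A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

P. Yu, H. Jiang, Z. Bao, and Q. Li. InfoFlow: a framework for multi-layer Transformer analysis. arXiv:2605.17930, 2026.

C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A APPROXIMATE CERTIFICATES

The following lemma is a real-valued counterpart of the certificate construction of Nisan (1991) and the bound on small sensitive blocks of Kenyon & Kutin (2004).

**Lemma 5.** *Let $w$ be summable, $f\in\mathcal W_w$ and $\delta>0$. Choose $k_0\ge1$ with $\tau_{k_0}\le\delta/2$, and put $\rho=\lceil2+4k_0\tau_0/\delta\rceil$. Every $x$ has a set $C(x)$ of at most $k_0\rho^{k_0}$ positions such that $|f(y)-f(x)|\le\delta$ whenever $y$ agrees with $x$ on $C(x)$.*

*Proof.* Call $y$ a *jump* if it differs from $x$ in at most $k_0$ positions and $|f(y)-f(x)|>\delta/2$. Take a maximal family of jumps whose sets of changed positions are pairwise disjoint. Let $C(x)$ be the union of these sets.

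Let $y$ agree with $x$ on $C(x)$. While $y$ differs from $x$ in $j>k_0$ positions, one of these has importance at most $w_j$ by (1), and we reset it to its value in $x$. This changes $f$ by at most $\tau_{k_0}$ in total. By maximality the final sequence is not a jump. Hence $|f(y)-f(x)|\le\delta$.

It remains to show that the family has fewer than $\rho^{k_0}$ members. Suppose otherwise. Put $m_c=\rho^{k_0-c}$ and take members $y^1,\dots,y^{m_0}$. Write each as a list of $k_0$ edits of $x$ at distinct positions, allowing empty edits. Choose a random chain
$$[m_0]=S_0\supset S_1\supset\dots\supset S_{k_0}=\{J\},$$
where $S_c$ is a uniform $m_c$-subset of $S_{c-1}$. Let $z$ be obtained from $x$ by applying the $c$-th edit of $y^j$ exactly when $j\in S_c$.

Build $z$ from $x$ by drawing the elements of $S_1,S_2,\dots$ one at a time. Given the past, each edit at stage $c$ is uniform among at least $m_{c-1}-m_c$ edits, and the nonempty ones are at distinct positions. The importances at any input sum to at most $\tau_0$. Therefore
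$$\mathbb E|f(z)-f(x)|\le\sum_{c=1}^{k_0}\frac{m_c\tau_0}{m_{c-1}-m_c}=\frac{k_0\tau_0}{\rho-1}<\frac\delta4 .$$
Given $J$, the sets $S_c\setminus\{J\}$ again form a uniform chain, and applying their edits to $y^J$ produces the same $z$. The same estimate gives $\mathbb E|f(z)-f(y^J)|<\delta/4$. Thus $\mathbb E|f(y^J)-f(x)|<\delta/2$, which contradicts the definition of a jump. ∎

## B WHAT ATTENTION LAYERS CAN AND CANNOT READ

**Lemma 6.** *Let $V$ be finite and $p\ge\log_2|V|$. Every function of the tokens read by a $(T,H)$-selector belongs to $\mathbf{TN}(T,H,p)$. It is realized with dot-product attention, ReLU feed-forward layers and residual width $O(TH)$.*

*Proof.* Encode the tokens by $1,\dots,|V|$, and give the blank the code $0$. Position $j$ keeps its code and the vector $(1,j,j^2)$ unchanged in the residual stream. The remaining coordinates are $H$ address registers, $TH$ registers for the values read, and an output register. The first addresses are constants in the embedding of the blank.

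To read address $i$, a head uses the code as its value, with the dot-product score
$$\eta(2ij-j^2)=\eta\big(i^2-(j-i)^2\big).$$
For $\eta=\log(4l|V|)$, its output at the blank is within $1/4$ of the code of $x_i$. Rounding recovers the code. If the architecture does not round, a ReLU layer implementing a piecewise linear staircase does the same.

The next addresses, or the final output, are a function of the values read so far. These values range over a finite set. Any function on a finite set is realized by one hidden ReLU layer: project the set injectively onto a line and interpolate. Nothing here depends on causal masking. ∎

For the lower bounds we use a chain of $D=T+1$ pointers. Let $n\ge2$ be even and $m=n^T$. An *instance* consists of:

- a root symbol $z_1=(u_1,\omega_2,\dots,\omega_D)\in[m]\times[n]^T$, which has $m^2$ possible values;
- tables $z_r:\mathcal A_r\to[m]$ for $2\le r\le D$, where $\mathcal A_r=[m]^{r-1}\times[n]^{r-1}$.

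Put $u_r=z_r(u_1,\dots,u_{r-1},\omega_2,\dots,\omega_r)$. The *answer* is $(-1)^{u_D}$. We call the root and each table entry a *cell*. Thus $z_r$ has $\ell_r=(mn)^{r-1}$ cells.

Given $N$ and $l$, let $n$ be the largest even integer with $2Nn^{T(T+1)}\le l$. Give each cell $N$ consecutive positions, and call the positions belonging to $z_r$ *segment $r$*. From left to right, the input consists of padding and then segments $D,D-1,\dots,1$. The segments fit because $\sum_r\ell_r\le2n^{T(T+1)}$.

Since $|V|\ge l\ge m^2$, we can fix surjections from $V$ onto the root symbols and onto $[m]$. Every token then decodes to a symbol. Fix one representative token for each symbol. An input is *valid* if it encodes an instance by filling each cell with $N$ copies of the representative, with constant padding.

The next lemma adapts the sequential composition task and the indistinguishable decomposition argument of Chen et al. (2024). The method is theirs. We give a full proof because we need repeated cells, exact softmax, and a chain of only $T+1$ cells.

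**Lemma 7.** *Fix $T$ and $N$. Suppose that $l$ is sufficiently large, $|V|\ge l$ and $Hp\le l^{1/(T+1)^2}$. Then every $F\in\mathbf{TN}(T,H,p)$ takes the same value on two valid inputs with opposite answers.*

*Proof.* Put $\beta=2p+4\log_2m+2$, $K=2DNH\beta$ and $\Delta_r=2K\ell_r/n$. Here $n$ has order $l^{1/(T(T+1))}$, while $K=O(l^{1/(T+1)^2}\log l)$. So for large $l$,
$$\Delta_r\le2^{-D}\ell_r/40. \tag{3}$$

**A counting fact.** Fix a position, its current state and a head. A prefix of the input ending before this position contributes two real numbers $X,Y$ to the numerator and denominator of the head. Suppose that the remaining contribution is one of at most $m^2$ fixed pairs $(X_c,Y_c)$.

The list of rounded outputs over all $c$ is determined by the signs of $X+X_c-\theta(Y+Y_c)$, where $\theta$ ranges over the thresholds of $q$. These are $L\le m^22^p$ affine functions on the plane, and they have at most $2L^2+1\le2^\beta$ sign patterns. So $\beta$ bits about the prefix determine the whole list.

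**The induction.** Let $Z_1$ be the set of all root symbols. For $r=2,\dots,D$ we construct sets $Z_2,\dots,Z_{r-1}$ of at most $m$ tables each, and a set $\mathcal R_r$ of tuples $z_{\ge r}=(z_r,\dots,z_D)$. With $Z_{<r}=Z_1\times\dots\times Z_{r-1}$, they satisfy:

(a) For each $z_{<r}\in Z_{<r}$, the states of segments $1,\dots,r-1$ after layer $r-2$, and the state of the blank after layer $r-1$, are the same for all $z_{\ge r}\in\mathcal R_r$.

(b) The set $\mathcal R_r$ has density at least $2^{-\Delta_r}$ among all tuples $z_{\ge r}$.

(c) The set $\mathcal A_r'\subseteq\mathcal A_r$ of addresses reached from $Z_{<r}$ has size at least $2^{-r}\ell_r$.

For $r=2$ we have $\mathcal A_2'=\mathcal A_2$. By the counting fact, $H\beta\le\Delta_2$ bits about $z_{\ge2}$ determine the state of the blank after layer 1 for all $m^2$ roots. Let $\mathcal R_2$ be a largest class on which this information is constant.

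Now suppose that (a)–(c) hold for some $r<D$.

**Choice of $Z_r$.** Choose tables $z_r^1,\dots,z_r^m$ and a tuple $z_{>r}$ independently and uniformly. By Jensen's inequality, with probability at least $2^{-m\Delta_r}$ all of the pairs $(z_r^c,z_{>r})$ lie in $\mathcal R_r$. Let
$$G=\sum_{\alpha\in\mathcal A_r'}\big|\{z_r^c(\alpha):c\in[m]\}\big|,\qquad M=m|\mathcal A_r'|.$$
Then $G$ is a function of $M$ independent entries, each of which changes it by at most 1, and $\mathbb EG\ge(1-1/e)M$. The bounded differences inequality (McDiarmid, 1989) states that $\Pr(G\le\mathbb EG-t)\le e^{-2t^2/M}$. Together with (3) and (c), it gives
$$\Pr(G<M/2)\le2^{-M/20}\le2^{-2m\Delta_r}\le2^{-m\Delta_r-1}.$$
Hence some choice $Z_r=\{z_r^1,\dots,z_r^m\}$ has $G\ge M/2$ and satisfies $Z_r\times\mathcal R'\subseteq\mathcal R_r$ for a set $\mathcal R'$ of density at least $2^{-m\Delta_r-1}$. The coordinate $\omega_{r+1}$ is free, so $|\mathcal A_{r+1}'|\ge nG\ge mn|\mathcal A_r'|/2$. This proves (c).

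**Choice of $\mathcal R_{r+1}$.** By causality, the states in the prefix before segment $r$ depend only on $z_{>r}$. We refine $\mathcal R'$ three times. Each time we keep a largest class on which the indicated information is constant.

1. Fix all states of segment $r$, for every $z_r\in Z_r$. This costs at most $mN\ell_rTHp$ bits.

2. For each $1\le j<r$ and each $(z_j,\dots,z_r)\in Z_j\times\dots\times Z_r$, fix the states of segment $j$ after layer $r-1$. By (a) and causality, the states of segments $j,\dots,r-1$ after layer $r-2$ depend only on $(z_j,\dots,z_{r-1})$. By step 1, those of segment $r$ depend only on $z_r$. The counting fact therefore handles all $z_r\in Z_r$ at once, with $H\beta$ bits for each position and each $(z_j,\dots,z_{r-1})$. There are at most $Nm^{r-j}\ell_j$ such choices for $j\ge2$, and at most $Nm^r$ for $j=1$. Both numbers are at most $Nm\ell_r$.

3. For each $z_{<r}\in Z_{<r}$ and $z_r\in Z_r$, fix the state of the blank after layer $r$. Its previous state depends only on $z_{<r}$, by (a). The states of segments $1,\dots,r$ after layer $r-1$ are now determined by $(z_{<r},z_r)$. By the counting fact, the cost is at most $m^rH\beta\le m\ell_rH\beta$ bits.

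The resulting set $\mathcal R_{r+1}$ satisfies (a). Its density is at least $2^{-\Delta}$, where
$$\Delta\le m\Delta_r+(T+r+1)NH\beta\,m\ell_r\le m\Delta_r+Km\ell_r\le\Delta_{r+1}.$$
This proves (b).

**Conclusion.** At $r=D$, for each $z_{<D}\in Z_{<D}$ the output of $F$ is constant over $z_D\in\mathcal R_D$. If the answer were always constant too, the parity of $z_D(\alpha)$ would be fixed on $\mathcal R_D$ for every $\alpha\in\mathcal A_D'$. The density of $\mathcal R_D$ would then be at most $2^{-|\mathcal A_D'|}$, contradicting (b), (c) and (3). ∎

## C PROOF OF THE STATEMENTS OF SECTION 3

Theorems 1(i) and 2(i) follow from Theorem 4 and Lemma 6.

For each lower bound we construct $f\in\mathcal W_w$ that equals $\gamma$ times the answer on valid inputs, with $N$ depending only on $w$ and $T$. Lemma 7 then gives $\|f-F\|_\infty\ge\gamma$ for every network $F$. Membership in $\mathcal W_w$ has to be checked at all inputs, valid or not.

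**Proof of Theorem 2(ii).** Take $N=1$, so that every input decodes to an instance. Let $f$ be $w_D/2$ times the answer. Only the $D$ visited positions can have nonzero importance, and each has importance at most $w_D$. Thus $f\in\mathcal W_w$. ∎

**Majority decoding.** Suppose that each cell has $2\nu$ tokens. Define its *margin* as
$$(\text{largest multiplicity of a token in the cell}-\nu)_+\in\{0,\dots,\nu\}.$$
Follow the chain by decoding the majority token of each visited cell. If a cell of margin 0 is met, stop and call the chain *broken*. Otherwise we obtain an answer and margins $\mu_1,\dots,\mu_D\ge1$.

One substitution changes a margin by at most 1, and it cannot turn one strict majority into a different one. This has three consequences.

- Substitutions outside the visited cells have no effect.
- If the chain is unbroken before and after a substitution, the visited cells and the answer are unchanged.
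- A broken chain can be repaired only in the cell where it stops.

**Proof of Theorem 1(ii).** Write $\Lambda=\Lambda_T$, and set
$$\kappa=\max\{1,(2D)^{a-1}/\Lambda\},\qquad t_0=\frac1{2D},\qquad t_{i+1}=t_i+\kappa t_i^a .$$
Let $\nu$ be the first index with $t_\nu\ge1$.

We first show that $\nu\le C_a\Lambda$. The numbers $y_i=\kappa^{1/(a-1)}t_i$ satisfy $y_{i+1}=y_i+y_i^a$ and $y_0^{1-a}\le\Lambda$. Starting from a value $y<2$, the sequence doubles within $\lceil y^{1-a}\rceil\le C_ay^{1-a}$ steps. Summing a geometric series, it reaches 2 within $C_a\Lambda$ steps. Since $y_{i+1}\ge y_i^a$, it then reaches $\kappa^{1/(a-1)}\le C_aD$ within another $C_a\Lambda$ steps.

Put $N=2\nu$, $\phi(\mu)=t_{\nu-\mu}$ and $A=(2N)^{-a}/\kappa$. Define $f=0$ when the chain is broken, and otherwise
$$f=A\cdot\text{answer}\cdot\Big(1-\sum_{r=1}^D\phi(\mu_r)\Big)_+ .$$
Since $\phi(0)\ge1$, this formula also gives the correct value when one margin drops from 1 to 0.

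Fix an input, and call a cell *active* if one of its positions has nonzero importance. A substitution cannot reverse the sign of $f$, so all importances are at most $A\le N^{-a}$. If at most one cell is active, Definition 1 holds at this input.

Suppose that two cells are active. Then the chain is unbroken. If the $r$-th visited cell is active, then $\sum_{r'\ne r}\phi(\mu_{r'})<1$. Applying this to both cells gives $\sum_r\phi(\mu_r)<2$.

The increments $\phi(\mu-1)-\phi(\mu)=\kappa\phi(\mu)^a$ decrease with $\mu$. So each position in the $r$-th visited cell has importance at most $A\kappa\phi(\mu_r)^a$. Order the visited cells by decreasing $\phi(\mu_r)$. The $j$-th has $\phi(\mu_r)\le2/j$, so its positions have importance at most
$$A\kappa(2/j)^a=(Nj)^{-a}.$$
Give these positions the ranks $N(j-1)+1,\dots,Nj$. This proves $f\in\mathcal W_w$.

On valid inputs all margins equal $\nu$, so $f$ is $A/2$ times the answer. Since $\nu\le C_a\Lambda$ and $\kappa\le C_aD^{a-1}/\Lambda$, we obtain $A/2\ge c_a(T\Lambda)^{1-a}$. ∎

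**Proof of Theorem 2(iii).** Divide each cell into groups $i=1,\dots,J$, where group $i$ has $2^{i+1}$ positions. Perform majority decoding separately for each $i$, using only the $i$-th groups. Define
$$f_i=w_{D2^{i+2}}\cdot\text{answer}\cdot\min_r\mu_r,$$
with $f_i=0$ if the $i$-th chain is broken.

At any input, at most $D2^{i+1}$ positions have nonzero importance for $f_i$, and each has importance at most $w_{D2^{i+2}}$. Different $f_i$ use disjoint positions. When these positions are listed in order of $i$, those of $f_i$ have rank at most $D2^{i+2}$. Hence $\sum_if_i\in\mathcal W_w$.

On valid inputs this sum is $\sum_{i\le J}2^iw_{D2^{i+2}}$ times the answer. By Cauchy condensation the coefficient is at least 1 for some $J=J(w,T)$. Clipping to $[-1,1]$ increases no importance, and gives the required function. ∎

**Proof of Corollary 3.** Let $w_j=1$ for $j\le s$ and $w_j=0$ otherwise. Apply Theorem 4(i) with $T=s$ and $\varepsilon=1/2$. Both $f(x)$ and $f(x_{Q(x)})$ lie in $\{0,1\}$, so they are equal, and Lemma 6 applies.

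In the proof of Theorem 4 we may take $k=2s$, $k_0=s$ and $\delta$ of order $1/s$. Then (4) below gives $\log H=O(s^2\log s)$. For the lower bound, add $1/2$ to the function in the proof of Theorem 2(ii). ∎

## D PROOF OF THE STATEMENTS OF SECTION 4

Fix an integer $k\ge2$ and $\delta>0$, to be chosen later. Let $C(\cdot)$ be the sets from Lemma 5, and let $\Gamma=\max(k,k_0\rho^{k_0})$, which bounds their sizes. Put $A=2w_{T+1}+4\delta$ and $M=8k^2\Gamma$.

### D.1 THE SELECTOR

Let $y\in V^l$ and $b\in[l]$. A *fork* at $(y,b)$ is a pair $e=(z,z')$ of sequences such that $z_b=z_b'$, $|f(z)-f(z')|>A$, and the set
$$S_e=\{i\ne b:\ z_i\ne y_i\text{ or }z_i'\ne y_i\}$$
has at most $k$ elements. The set $S_e$ is nonempty because $z\ne z'$. Put $K_e=S_e\cup C(z)\cup C(z')$, so that $|K_e|\le3\Gamma$.

For each $(y,b)$, greedily choose forks with pairwise disjoint sets $S_e$. Stop when $M$ have been chosen or no further fork can be added, and call the resulting family $\mathcal E(y,b)$. Define
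$$P(y)=C(y)\cup\bigcup_{b\in C(y)}\ \bigcup_{e\in\mathcal E(y,b)}K_e .$$
Then $|P(y)|\le25k^2\Gamma^3$. All these choices are made in advance from $f$.

On input $x$, for $|B|\le k$, put
$$\mathcal N(B)=\bigcup_{B'\subseteq B}P(x_{B'}).$$
This set increases with $B$ and is determined by the tokens of $x$ in $B$.

Start with $\mathcal B_0=\{\emptyset\}$. In round $r$, the selector reads $\mathcal N(B)$ for every $B\in\mathcal B_{r-1}$, and sets
$$\mathcal B_r=\{B':\ |B'|\le k,\ \ B\subseteq B'\subseteq B\cup\mathcal N(B)\text{ for some }B\in\mathcal B_{r-1}\}.$$
Every member of $\mathcal B_r$ has been read after round $r$, so this is a selector.

Each member of $\mathcal B_r$ can be listed as $b_1,\dots,b_t$, with $t\le k$ and $b_i\in\mathcal N(\{b_1,\dots,b_{i-1}\})$. Hence one round reads at most
$$H=\big(1+25\cdot2^kk^2\Gamma^3\big)^{k+1} \tag{4}$$
positions. This number does not depend on $l$ or $V$.

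### D.2 A SMALL WITNESS AND ITS LEVELS

Fix $x$, write $Q=Q(x)$, and put
$$g(B)=f(x_B)-f(x_{B\cap Q}).$$
We must bound $|g([l])|$. We call $x_B$ and $x_{B\cap Q}$ the two *ends* of $B$. The *cost* of removing $b$ from $B$ is $|g(B)-g(B\setminus\{b\})|$.

By (1), at most $\lceil j/2\rceil-1$ positions have importance above $w_{\lceil j/2\rceil}$ at each end. Since $2\lceil j/2\rceil-2<j$,
$$\text{among any } j \text{ elements of } B,\text{ one has cost at most } 2w_{\lceil j/2\rceil}. \tag{5}$$
Starting from $[l]$, remove a cheapest element repeatedly until at most $k$ remain. This gives a set $B^*$ with
$$|B^*|\le k,\qquad |g([l])-g(B^*)|\le4\tau_{\lfloor k/2\rfloor}. \tag{6}$$
This step is a real-valued form of the observation that low-sensitivity functions are determined on a small ball (Gopalan et al., 2016).

Put $B_0=\emptyset$ and $B_r=B^*\cap\mathcal N(B_{r-1})$. By induction these sets increase and $B_r\in\mathcal B_r$. In particular $B_T\subseteq Q$. The *levels* are
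$$L_r=B_r\setminus B_{r-1}\quad(1\le r\le T),\qquad L_{T+1}=B^*\setminus B_T .$$
For $B\subseteq B^*$ and $r\le T$, write $y^r=x_{B\cap B_{r-1}}$. Both ends of $B$ differ from $y^r$ only on $B\setminus B_{r-1}$. Also $P(y^r)\subseteq\mathcal N(B_{r-1})$, so
$$P(y^r)\cap(B\setminus B_r)=\emptyset. \tag{7}$$

**Lemma 8.** *If $B\subseteq B^*$ and $|g(B)|>2\delta$, then $B$ meets $L_{T+1}$, and it meets $L_r\cap C(y^r)$ for every $r\le T$.*

*Proof.* If $B$ misses $L_{T+1}$, then $B\subseteq Q$ and $g(B)=0$. If it misses $L_r\cap C(y^r)$, then by (7) both ends agree with $y^r$ on $C(y^r)$. Lemma 5 gives $|g(B)|\le2\delta$. ∎

### D.3 PROOF OF THEOREM 4(ii)

For $T$ below a threshold depending on $a$, reading nothing suffices, since masking the least important remaining token repeatedly changes $f$ by at most $\tau_0$. For larger $T$, take
$$n=\Big\lfloor\frac{\log\log T}{4\log a}\Big\rfloor\ge1,\qquad k=nT,\qquad\delta=k^{1-a},\qquad\theta=\frac{T^{1-a}}{\log T}.$$
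We empty one level at small total cost. The strategy is reminiscent of the box game of Chvátal & Erdős (1978).

Define $J_{2n}=T/2$ and $J_{m-1}=\theta J_m^a$. By induction, $J_m\le T$ and
$$J_{m-1}\le J_m/\log T\le J_m/2.$$
The numbers $d_m=\log(T/J_m)$ satisfy $d_{m-1}=ad_m+\log\log T$. Since $a^{2n}\le\sqrt{\log T}$,
$$d_0\le\sqrt{\log T}\,\Big(\log2+\frac{\log\log T}{a-1}\Big)\le\log T$$
for large $T$. Hence $J_m\ge1$ for all $m$.

Start with $B=B^*$, and call $|B\cap L_r|$ the *size* of level $r$. Since $|B^*|\le nT$, at least $J_{2n}$ levels have size at most $2n$.

Suppose that at least $J_m$ levels have size at most $m$, where $m\ge1$. While fewer than $J_{m-1}$ levels have size at most $m-1$, more than $J_m/2$ levels have size exactly $m$. Choose one element from each of these, and remove the cheapest. By (5), its cost is at most $2(J_m/4)^{-a}$.

Each removal adds one level of size $m-1$. After at most $\lceil J_{m-1}\rceil\le2\theta J_m^a$ removals, at least $J_{m-1}$ levels have size at most $m-1$. The total cost of this phase is at most $4^{a+1}\theta$.

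After the phases $m=2n,\dots,1$, some level is empty, so $|g(B)|\le2\delta$ by Lemma 8. Together with (6),
$$|g([l])|\le4\tau_{\lfloor k/2\rfloor}+2n\,4^{a+1}\theta+2\delta\le C_a(nT)^{1-a},$$
because $n^a\le\log T$ for large $T$. This is the claimed error.

Finally, Lemma 5 allows $k_0\le C_ak$, so $\log\Gamma\le C_ak\log k$. By (4), $\log H\le C_ak^2\log k\le C_aT^2\log^2T$. ∎

### D.4 PROOF OF THEOREM 4(i)

Estimate (5) loses a factor of two in the rank, because an element may be important at only one end. We recover this factor by showing that a level with a single element can be made important at either end.

For $B\subseteq B^*$, call $b\in B$ *alone* if it is the only element of $B$ in its level.

**Lemma 9.** *Let $B\subseteq B^*$ satisfy $|g(B)|>A$, and let $u$ be either end of $B$. There is an input $\hat u$ such that*

*(a) $I_b(\hat u)\ge|f(u)-f(u^{b\to0})|-2\delta$ for every $b\in B$;*

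*(b) $I_b(\hat u)>w_{T+1}$ for every $b\in B$ that is alone.*

*Proof.* Let $\mathcal J$ be the set of $r\le T$ for which $B\cap L_r$ is a singleton $\{b_r\}$. Then $|\mathcal J|\le k$.

For $r\in\mathcal J$, Lemma 8 gives $b_r\in C(y^r)$. Since $b_r\in Q$, the two ends of $B$ form a fork $e$ at $(y^r,b_r)$ with $S_e\subseteq B\setminus B_r$. By (7), this fork could have been added to $\mathcal E(y^r,b_r)$. Therefore that family has exactly $M$ members.

Put
$$U=B\cup C(x_B)\cup C(x_{B\cap Q})\cup\bigcup_{b\in B}C(u^{b\to0}),$$
so that $|U|\le4k\Gamma$. Choose $e_r\in\mathcal E(y^r,b_r)$ independently and uniformly for $r\in\mathcal J$. Given the other choices, the set $U\cup\bigcup_{r'\ne r}K_{e_{r'}}$ has at most $7k\Gamma$ elements. It meets at most $7k\Gamma$ of the $M$ disjoint candidates for $S_{e_r}$. Since $7k^2\Gamma<M$, a union bound gives a choice with
$$S_{e_r}\cap\Big(U\cup\bigcup_{r'\ne r}K_{e_{r'}}\Big)=\emptyset\qquad\text{for all }r\in\mathcal J. \tag{8}$$

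The values of $f$ on the two members of $e_r$ differ by more than $A$. So one member $z^r$ satisfies $|f(z^r)-f(u)|>A/2$. Define $\hat u$ by overwriting $u$ with $z^r$ on $S_{e_r}$, for every $r\in\mathcal J$. These sets are disjoint by (8).

The inputs $\hat u$ and $u$ agree on $U$. Hence
$$|f(\hat u)-f(u)|\le\delta,\qquad |f(\hat u^{b\to0})-f(u^{b\to0})|\le\delta\quad(b\in B).$$
This proves (a).

For (b), first let $r\in\mathcal J$. Let $\tilde u$ be $\hat u$ with the token at $b_r$ replaced by $z^r_{b_r}$. We claim that $\tilde u$ agrees with $z^r$ on $C(z^r)$. This is clear on $S_{e_r}\cup\{b_r\}$. At any other $i\in C(z^r)\subseteq K_{e_r}$, we have
$$\tilde u_i=u_i=y^r_i=z^r_i.$$
These three equalities follow from (8), from (7), and from the definition of $S_{e_r}$, respectively. Thus $|f(\tilde u)-f(z^r)|\le\delta$, and
$$I_{b_r}(\hat u)\ge|f(z^r)-f(u)|-2\delta>A/2-2\delta=w_{T+1}.$$

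Finally, suppose that $b$ is alone in level $T+1$. The two ends of $B$ then differ only at $b$, and $U$ contains the certificates of both. Hence $I_b(\hat u)\ge|g(B)|-2\delta>w_{T+1}$. ∎

We now finish the proof. Suppose that $B\subseteq B^*$ and $|g(B)|>A$. By Lemma 8, $B$ meets all $T+1$ levels. Let $n_1$ be the number of elements that are alone, and $n_2$ the number of other elements. Put
$$\Phi=2n_1+n_2\ge2T+2,\qquad j=\lceil\Phi/2\rceil\ge T+1 .$$
Lemma 9(b) and (1) give $n_1\le T$, so $n_2\ge2$.

Apply Lemma 9 to one end $u$. At $\hat u$, the $n_1$ elements that are alone have importance above $w_{T+1}\ge w_j$. By (1), at most $j-1-n_1=\lceil n_2/2\rceil-1$ of the other elements have importance above $w_j$. The same holds at the other end.

Since $2\lceil n_2/2\rceil-2<n_2$, some element that is not alone avoids both exceptional sets. By Lemma 9(a), the cost of removing it is at most
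$$2w_{\lceil\Phi/2\rceil}+4\delta .$$

Starting from $B^*$, remove such elements as long as $|g(B)|>A$. There are at most $k$ removals, and they are of two kinds.

- A removal from a level of size 2 leaves $\Phi$ unchanged. This happens at most $T+1$ times, and each time $2w_{\lceil\Phi/2\rceil}\le2w_{T+1}$.
- A removal from a larger level lowers $\Phi$ by 1. These removals start from distinct values $\Phi\ge2T+3$, so their terms $2w_{\lceil\Phi/2\rceil}$ sum to at most $4\tau_{T+1}$.

At the end $|g(B)|\le A=2w_{T+1}+4\delta$. Together with (6),
$$|g([l])|\le(2T+4)\,w_{T+1}+4\tau_{T+1}+4\tau_{\lfloor k/2\rfloor}+4(k+1)\delta .$$
Choose $k$ with $4\tau_{\lfloor k/2\rfloor}\le\varepsilon/2$, and then $\delta=\varepsilon/(8(k+1))$. The head count (4) depends only on $w$ and $\varepsilon$. ∎
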